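# Sample Exponents for List-Decoding Log-Concave Distributions: A Gaussian Christoffel-Function Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an $\alpha$-fraction of a data set in $\mathbb R^d$ comes from an unknown log-concave distribution and the rest is adversarial. We study how many samples an efficient algorithm needs to list-decode the mean and covariance with dimension-free, affine-invariant error. Let $t^\star$ be the least even $t$ with
$$\tfrac23\cdot\tfrac45\cdots\tfrac{t}{t+1}<\alpha ,$$
so that $t^\star$ is within $2$ of $\pi/(2\alpha^2)$. For fixed $\alpha$, we give a polynomial-time algorithm that uses $\tilde O(d^{t^\star})$ samples and returns at most $\lfloor 1/\alpha\rfloor$ candidates. It works for every log-concave law and recovers the affine hull of a degenerate one exactly. Unless $\alpha$ equals one of these products, statistical query algorithms need $\tilde\Omega(d^{t^\star})$ samples, even for Gaussians. The previous upper bound for Gaussians was $d^{\tilde O(1/\alpha^6)}$.

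The product is the maximum of the Gaussian Christoffel function. It governs all log-concave laws because of a central limit theorem for pseudo-expectations. The same method gives the optimal error of list-decodable Gaussian mean estimation at every integer sample exponent.

## 1 Introduction

The task is to estimate the location and shape of a distribution when most of the data may be corrupted. In the list-decodable model (Charikar, Steinhardt and Valiant, 2017), only an $\alpha$-fraction of the points are inliers, and the learner returns a short list that must contain a good estimate. We ask for a covariance estimate that is correct up to a constant factor in every direction. The hard case is a thin pancake: the inliers lie near a hyperplane, and the outliers fill the space around it.

Ivkov and Kothari (2022) solved this problem in polynomial time for fixed $\alpha$. They use $d^{\tilde O(1/\alpha^6)}$ samples for Gaussians, and they need a sum-of-squares (SoS) certificate that the inliers are anti-concentrated.

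Li (2026), working on robust halfspace learning, suggests what the right exponent should depend on. The *resolution principle* of that paper says that the mass which can hide at a point $c$ of a fixed projection, given $2t$ moments, is the Christoffel function $\lambda_{t+1}(c)$ of that projection. The principle concerns one direction and one proof method, and the paper asks for versions of its barriers that treat all directions jointly or hold for statistical query (SQ) algorithms. It also suggests that general log-concave laws should be much harder than Gaussians. For the Laplace law, $\lambda_{t+1}(0)$ decays only logarithmically in $t$ (Freud, Giroux and Rahman, 1978), which would mean an exponent exponential in $1/\alpha$.

We show that a Christoffel function does determine the exponent, and that it is always the Gaussian one. From now on $\lambda_{t+1}$ refers to $N(0,1)$. Put
$$\alpha_t=\lambda_{t+1}(0)=\prod_{j=1}^{\lfloor t/2\rfloor}\frac{2j}{2j+1},\qquad t^\star(\alpha)=\min\{t:\alpha_t<\alpha\}.$$

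**The algorithm.** Theorem 4.1 list-decodes every log-concave law from $\tilde O(d^{t^\star})$ samples. It assumes no bound on the mean, rank or condition number, and it uses no certificate of anti-concentration.

**The matching barrier.** Theorem 4.2 shows that SQ algorithms need $\tilde\Omega(d^{t^\star})$ samples if $\alpha\notin\{\alpha_t\}$. The exponent is therefore a staircase:

| $\alpha$ | $(\frac23,1)$ | $(\frac8{15},\frac23)$ | $(\frac{16}{35},\frac8{15})$ | $(\frac{128}{315},\frac{16}{35})$ | $\to0$ |
|---|---|---|---|---|---|
| Samples | $d^2$ | $d^4$ | $d^6$ | $d^8$ | $d^{\pi/(2\alpha^2)+O(1)}$ |

**The hiding radius.** For inliers $N(\mu,I)$, Theorem 4.4 identifies the best error attainable from $\tilde O(d^t)$ samples. As $\alpha\to0$ it is asymptotic to the hiding radius of Li (2026).

**Contributions.**

- A resolution theorem in $d$ dimensions (Theorem 3.5), which exploits moments of degree $2t$ with only $\tilde O(d^t)$ samples.
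- The sample exponent of list-decodable covariance estimation and subspace recovery over all log-concave laws, with the optimal list size.
- The optimal error of list-decodable Gaussian mean estimation at each sample exponent.

| Work | Inliers | Resolves thin directions | Samples | List size |
|---|---|---|---|---|
| Ivkov and Kothari (2022) | certifiably anti-concentrated and hypercontractive | yes | $d^{\tilde O(1/\alpha^6)}$ for Gaussians | $\alpha^{-\mathrm{poly}(1/\alpha)}$ |
| Diakonikolas et al. (2023) | Gaussian | no | $\tilde O(d^2)$ | $O(1/\alpha)$ |
| **This paper** | every log-concave law | yes | $\tilde O(d^{t^\star})$, with matching SQ bound | $\lfloor1/\alpha\rfloor$ |

### 1.1 Technical overview

**(a) Incoherent pseudo-directions see a Gaussian.** Log-concave laws can have non-Gaussian directions, such as the axes of a product measure. We define the *coherence* of a pseudo-expectation over directions $u$ by a semidefinite program. When it is small, $\tilde{\mathbb E}(u\cdot x)^j$ is close to the $j$-th Gaussian moment for most individual inliers $x$. Uniform convergence of these statistics needs only concentration of the moment matrix of degree-$t$ polynomials. This is why $\tilde O(d^t)$ samples suffice.

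**(b) Filter or round.** If $\alpha>\alpha_t$, a thin direction makes a squared polynomial exceed its Gaussian mean, whatever the outliers do. Consider all pseudo-expectations with this excess. If one is incoherent, the excess comes from outliers, and we filter them. Otherwise duality gives one matrix that witnesses coherence for all of them. Random contractions of that matrix give a vector correlated with the thin direction.

**(c) Progress is measured in mass.** Once a thin direction is known to constant accuracy, we discard the points outside a slab. This removes a constant fraction of the data and few inliers. The recursion therefore has constant depth, regardless of the condition number.

**Scope and open questions.** We fix $\alpha$ and let $d$ grow. The lower bounds are for the SQ model. For general log-concave inliers, the exponent of the running time is a large function of $\alpha$. For Gaussian inliers the time is $C_\alpha n^{O(1)}$ with an absolute exponent. The log-concave case uses the recent dimension-free Poincaré inequality (Fact 2.3).

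### 1.2 Related work

Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) introduced certifiable anti-concentration. They also used high-entropy pseudo-distributions for list decoding, an idea that coherence refines. Bakshi and Kothari (2021) treat subspace recovery, and Bakshi et al. (2024) give quasi-polynomial certificates beyond Gaussians.

Our stabilization step simplifies the multifilters of Diakonikolas, Kane and Stewart (2018) and Diakonikolas et al. (2023). The former paper also relates moment degree to error in mean estimation, up to factors that Theorem 4.4 removes. Chen et al. (2025) list-decode a Gaussian mean by isolating a subspace outside which the moments look Gaussian.

Poincaré inequalities were used for moment certificates by Kothari, Steinhardt and Steurer (2018), and with Appell polynomials by Liu and Li (2022). Random contraction follows Ma, Shi and Steurer (2016). Our lower bounds use the hidden-direction construction of Diakonikolas, Kane and Stewart (2017).

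## 2 Preliminaries

**Notation.** Norms without subscripts are Euclidean or operator norms, and $\|\cdot\|_*$ is the nuclear norm. We assume $d\ge2$ and write $g\sim N(0,1)$. The letter $C$ denotes an absolute constant unless its dependence is stated. Algorithms use real arithmetic. As is customary, we ignore the numerical accuracy of semidefinite programs.

**The model.** A log-concave law $P$, possibly degenerate, has mean $\mu$ and covariance $\Sigma$. Among the points $x_1,\dots,x_n$, an unknown set $G$ of $m=\lceil\alpha n\rceil$ are i.i.d. from $P$. The others may depend on these arbitrarily. We write $\mathbb E_G$ for the average over $G$.

**Definition 2.1 (Accuracy).** A pair $(\hat\mu,\hat\Sigma)$ is *$\Gamma$-accurate* if
$$\Gamma^{-1}\Sigma\preceq\hat\Sigma\preceq\Gamma\Sigma,\qquad(\hat\mu-\mu)(\hat\mu-\mu)^\top\preceq\Gamma\Sigma,\qquad\|\Sigma^{\dagger/2}(\hat\Sigma-\Sigma)\Sigma^{\dagger/2}\|_F\le\Gamma .$$
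This is the type of guarantee given by Ivkov and Kothari. For Gaussians it bounds the total variation distance away from $1$.

**Weights.** For $w\in[0,1]^n$, put
$$\mathrm{mass}(w)=\tfrac1n\sum_iw_i,\qquad\mathrm{loss}(w)=1-\mathbb E_Gw,\qquad\mathbb E_wf=\frac{\sum_iw_if(x_i)}{\sum_iw_i}.$$
The *$w$-coordinates* are affine coordinates on the affine hull of $\{x_i:w_i>0\}$ in which $\mathbb E_wx=0$ and $\mathbb E_wxx^\top=I$. If $w'\le w$, Jensen's inequality gives
$$(\mathbb E_{w'}f-\mathbb E_wf)^2\le\mathrm{Var}_w(f)/\mathrm{mass}(w').\tag{2.1}$$

Call $w$ *$\varepsilon$-faithful* if $\mathrm{loss}(w)\le\varepsilon(1-\mathrm{mass}(w))$. To *filter* with scores $\tau_i\ge0$ is to replace $w_i$ by $w_i(1-\tau_i/\tau_{\max})$, with the maximum taken over the support of $w$. This shrinks the support. It preserves faithfulness whenever
$$\mathbb E_G\tau\le\varepsilon\cdot\tfrac1n\sum_iw_i\tau_i,\tag{2.2}$$
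because the loss then grows by at most $\varepsilon$ times the mass removed.

**Good samples.** Fix $t\ge1$. Let $\phi$ be an orthonormal basis of the polynomials of degree at most $t$ in $L^2(P)$. Let $\mathcal B=\{\phi^\top Q\phi:\|Q\|_*\le1\}$, viewed as functions on the affine hull of the support of $P$.

**Definition 2.2.** For $\beta\le1$, the inliers are *$\beta$-good* if

1. $|\mathbb E_Gf-\mathbb E_Pf|\le\beta$ and $\mathbb E_G|f|\le\mathbb E_P|f|+\beta$ for all $f\in\mathcal B$;
2. the empirical and true probabilities of every slab differ by at most $\beta$.

This property is affine invariant. It implies $\mathbb E_Gp^2\le2\mathbb E_Pp^2$ whenever $\deg p\le t$.

**Pseudo-expectations.** A *pseudo-direction* is a linear functional $\tilde{\mathbb E}$ on polynomials in $u\in\mathbb R^d$ of degree at most $8t$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of $\|u\|^2-1$. Evaluation at a unit vector is an example.

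**Statistical queries.** The oracle $\mathrm{VSTAT}(n)$ (Feldman et al., 2017) models $n$ samples from $\alpha P+(1-\alpha)N$, where $N$ is arbitrary. Given a $[0,1]$-valued function with mean $p$, it returns $p$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

### 2.1 Auxiliary results

**Fact 2.3** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026). Every log-concave $P$ satisfies $\mathrm{Var}_Pf\le C\|\Sigma\|\,\mathbb E_P\|\nabla f\|^2$ for locally Lipschitz $f$.

We apply this only to affine images of the inlier law. For Gaussians and affine images of log-concave product measures it is classical.

**Fact 2.4** (Carbery and Wright, 2001). Under a log-concave law, a polynomial $p$ of degree $j$ satisfies $\|p\|_{L^r}\le(Cr)^j\|p\|_{L^2}$ for $r\ge2$. If $p$ is affine, then $\Pr[|p|<s\|p\|_{L^2}]\le Cs$.

**Fact 2.5** (Tropp, 2012, 2016). (i) Independent centered symmetric $D\times D$ matrices satisfy
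$$\mathbb E\Big\|\sum S_i\Big\|\le C\sqrt{\log 2D}\,\Big\|\sum\mathbb ES_i^2\Big\|^{1/2}+C\log(2D)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$
(ii) Suppose $D_1\times D_2$ matrices satisfy $\sum A_jA_j^\top\preceq I$ and $\sum A_j^\top A_j\preceq I$. For independent standard Gaussians $g_j$, we have $\Pr[\|\sum g_jA_j\|\ge s]\le(D_1+D_2)e^{-s^2/2}$.

**Fact 2.6** (Szegő, 1939; Indritz, 1961). (i) Suppose a linear functional on $\mathbb R[y]_{\le2j+1}$ is positive on the square of every nonzero polynomial of degree at most $j$. Then it is integration against a positive measure with $j+1$ atoms. (ii) The orthonormal Hermite polynomials satisfy $|h_j(y)|\le e^{y^2/4}$.

## 3 The Gaussian Christoffel function and the resolution theorem

### 3.1 The center is the best hiding place

Let $\mathbf h=(h_0,\dots,h_t)$, so that $\lambda_{t+1}(c)=\|\mathbf h(c)\|^{-2}$. Summing $h_{2j}(0)^2=(2j-1)!!/(2j)!!$ gives the product formula for $\alpha_t$. For even $t$, Wallis' inequalities give $\frac\pi{2(t+2)}<\alpha_t^2<\frac\pi{2(t+1)}$. Hence
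$$\frac{\pi}{2\alpha^2}-2<t^\star<\frac{\pi}{2\alpha^2}+1.$$

**Lemma 3.1.** Let $p_c(y)=\langle\mathbf h(y),\mathbf h(c)\rangle/\|\mathbf h(c)\|$. Then $\mathbb Ep_c(g)^2=1$, and whenever $\sqrt t\,|y-c|\le\log2$,
$$p_c(y)^2\ge\big(2-e^{\sqrt t|y-c|}\big)^2/\alpha_t .$$

*Proof.* The first claim is orthonormality. We have $\mathbf h'=J\mathbf h$, where the nonzero entries of $J$ are $J_{j,j-1}=\sqrt j$. Using $ch_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$,
$$\frac{d}{dc}\|\mathbf h(c)\|^2=2\sum_{j=1}^t\sqrt j\,h_jh_{j-1}=2c\sum_{j<t,\ t-j\text{ odd}}h_j(c)^2 .$$
So $\|\mathbf h(c)\|^2\ge1/\alpha_t$. Also $\mathbf h(y)=e^{(y-c)J}\mathbf h(c)$ and $\|J\|=\sqrt t$. Thus $\|\mathbf h(y)-\mathbf h(c)\|\le(e^{\sqrt t|y-c|}-1)\|\mathbf h(c)\|$, and the bound follows. ∎

### 3.2 A central limit theorem for pseudo-directions

Let $\mathrm{tr}_1,\mathrm{tr}_2$ be the partial traces on $\mathbb R^d\otimes\mathbb R^d$, and put
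$$\mathcal X=\{X:\ 0\preceq X\preceq I,\ \ \mathrm{tr}_1X\preceq I,\ \ \mathrm{tr}_2X\preceq I\}.$$

**Definition 3.2.** The *coherence* of a pseudo-direction is $\mathrm{coh}(\tilde{\mathbb E})=\max_{X\in\mathcal X}\tilde{\mathbb E}\langle u^{\otimes2},Xu^{\otimes2}\rangle\in[0,1]$.

The uniform law on the sphere has coherence $O(1/d)$. The uniform law on the coordinate axes has the same second moments, but its coherence is $1$.

Call $P$ *$L$-normalized* if $\mathbb E_Pxx^\top\preceq LI$ and $\|\Sigma-I\|_F\le L$. This allows $\Sigma$ to be singular.

**Lemma 3.3 (Central limit theorem).** Let $P$ be log-concave and $L$-normalized, and let the inliers be $\beta$-good. For every pseudo-direction and every $j\le2t$,
$$\mathbb E_G\big|\tilde{\mathbb E}(u\cdot x)^j-\mathbb Eg^j\big|\le C_{t,L}\big(\mathrm{coh}(\tilde{\mathbb E})^{1/4}+\beta\big).$$
If $P$ is Gaussian, the same holds with $\mathcal X$ replaced by $\mathcal X_0=\{X\succeq0:\mathrm{tr}X\le1\}$.

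### 3.3 The resolution theorem

Attach to each point a polynomial $p_i$ of degree at most $t$ with $\mathbb Ep_i(g)^2=1$. These polynomials may depend on the data arbitrarily.

**Definition 3.4.** A unit vector $u$ is *$\varepsilon$-exposed* if
$$\frac1n\sum_{i\in G}\omega_i\,p_i(u\cdot x_i)^2\ge1+\varepsilon$$
for every $\omega\in[0,1]^n$ with $\mathrm{loss}(\omega)\le\varepsilon$.

**Theorem 3.5 (Resolution).** Fix $t,L\ge1$ and $\varepsilon\in(0,1)$. There are $\beta,\theta>0$ and a randomized polynomial-time algorithm that maps $(x_i,p_i)_{i\le n}$ to a list of unit vectors, with the following property. Suppose $P$ is log-concave and $L$-normalized and the inliers are $\beta$-good. Then for each $\varepsilon$-exposed $u$, with probability at least $1-e^{-n}$, the list contains a vector $a$ with $a\cdot u\ge\theta$. This remains true if some outliers are discarded beforehand.

For Gaussian $P$, a deterministic version has list size $C_{t,L,\varepsilon}$ and running time $C_{t,L,\varepsilon}(nd^t)^{O(1)}$.

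The proofs of Lemma 3.3 and Theorem 3.5 are in Appendix A.

## 4 Consequences: an algorithm and a matching barrier

### 4.1 List-decoding every log-concave law

**Theorem 4.1.** Let $t\ge2$ and $k\ge1$ be integers, let $\delta,\zeta\in(0,1)$, and suppose
$$\alpha\ge(1+\delta)\max\{\alpha_t,\ 1/(k+1)\}.$$
There are $C'=C'(t,k,\delta,\zeta)$, $\Gamma=(tk/\delta)^{O(1)}$ and an algorithm with the following guarantee. For every log-concave $P$, given $n\ge C'd^t\log^{2t+1}d$ points, it runs in time $n^{C'}$ and returns at most $k$ pairs. With probability at least $1-\zeta$, one of them is $\Gamma$-accurate. For Gaussian $P$, a deterministic version runs in time $C'n^{O(1)}$.

For every $\alpha$ one may take $t=t^\star$ and $k=\lfloor1/\alpha\rfloor$. No shorter list is possible, since the data may consist of that many distant clusters.

Call $w$ *stable* if, in $w$-coordinates, $\mathrm{Var}_w(x^\top Ax)\le V\|A\|_F^2$ for all symmetric $A$. This is checked by an eigenvalue computation. The constants $\varepsilon,V,L,r_0,s,\theta$ are fixed in Appendix A.7.

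> **Algorithm 1.** Grow a tree of weight vectors from the all-ones vector, dropping nodes of mass below $3\alpha/4$.
>
> 1. **Stabilize.** If $w$ is not stable, obtain its children by applying Lemma 4.8 to a violating quadratic with $\|A\|_F=1$.
> 2. **Search.** If $w$ is stable, use $w$-coordinates and all data points in its affine hull. For each $\hat b$ in an $s$-net of $[-\sqrt L,\sqrt L]$, start at $z=0$. Repeat the following $\lceil(\theta r_0)^{-2}\rceil$ times, branching over all choices.
>    - Choose $\hat r$ from an $s$-net of $[r_0,1]$, and put $c_i=(\hat b-z\cdot x_i)/\hat r$.
>    - Run Theorem 3.5 with $p_i=p_{c_i}$.
>    - Choose $a$ from its output and replace $z$ by $z+\theta r_0a$.
> 3. **Cut.** For each visited $(z,\hat b)$, give $w$ the child $w\cdot\mathbf 1[|z\cdot x-\hat b|\le1/4]$, provided this removes mass at least $\alpha/(64V)$.
> 4. **Prune.** When the tree is complete, select at most $k$ stable nodes as in Appendix A.7, Step 5. Return their means and covariances.

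*Proof sketch.* At a stable faithful node, $P$ is $L$-normalized. If $\Sigma$ has a thin direction $v$, Lemma 3.1 shows that the direction of $v-z$ is exposed. So the search approaches $v$, and some cut is faithful. Cuts remove constant mass, so some stable faithful node has no thin direction. That node is accurate. The full proof is in Appendix A.7. ∎

### 4.2 The statistical query barrier

**Theorem 4.2.** Let $t\ge2$ and $\alpha<\alpha_{t-1}$. There is $c=c(t,\alpha)>0$ such that the following holds for large $d$. Let $\Gamma\ge1$, $0\le s\le1/(2\Gamma)$, $2\le Q\le e^{cd}$, and
$$n\le c\,(d/\log Q)^t.$$
Consider any algorithm that makes at most $Q$ queries to $\mathrm{VSTAT}(n)$ and returns at most $Q$ pairs. On some instance with inliers $N(0,I-(1-s^2)vv^\top)$, $\|v\|=1$, it returns a $\Gamma$-accurate pair with probability at most $1/4$. For $s=0$, the same holds for listing the supporting hyperplane.

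*Proof sketch.* Subtract an atom of mass $\alpha$ at $0$ from the Gaussian moment functional. Gauss quadrature realizes the remainder as outliers. Then hide the resulting law along a random direction. See Appendix A.8. ∎

The gap is computational. If Step 2 is replaced by enumeration of a net of the sphere, the proof of Theorem 4.1 needs only $\tilde O(d^2)$ samples for every fixed $\alpha$.

**Corollary 4.3.** (i) The affine hull of a log-concave inlier law can be list-decoded exactly, in polynomial time, from $\tilde O(d^{t^\star})$ samples. This matches the SQ lower bound for $\alpha\notin\{\alpha_t\}$.

(ii) Suppose an $\eta$-fraction of the points is adversarial and the rest are i.i.d. from a balanced mixture of $k$ arbitrary log-concave laws. Let $k$ and $\eta<1/(k+1)$ be fixed. A polynomial-time algorithm using $\tilde O(d^{\frac\pi2(k+1)^2+1})$ samples returns at most $k$ pairs which, with probability $0.9$, include an $O_{k,\eta}(1)$-accurate pair for every component.

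*Proof.* For (i), an accurate pair has $\hat\mu+\mathrm{range}\,\hat\Sigma=\mu+\mathrm{range}\,\Sigma$. For (ii), choose $\alpha$ strictly between $1/(k+1)$ and $(1-\eta)/k$. With high probability each component supplies $\lceil\alpha n\rceil$ points. The guarantee of Theorem 4.1, with $\zeta=1/(20k)$, then applies to each component in the same run. ∎

### 4.3 The hiding radius

Let
$$\Lambda_t(r)=\max\{\mathbb Ep(g+r)^2:\ \deg p\le t,\ \mathbb Ep(g)^2=1\}=\|e^{rJ}\|^2 .$$
By Perron–Frobenius, $\Lambda_t$ increases strictly from $1$ to $\infty$ on $r\ge0$. Define $r_t(\alpha)$ by $\Lambda_t(r_t(\alpha))=1/\alpha$. For example, $r_1(\alpha)=(1-\alpha)/\sqrt\alpha$. The corner entry of $e^{rJ}$ is $r^t/\sqrt{t!}$, so $r_t(\alpha)\sim(t!/\alpha)^{1/(2t)}$ as $\alpha\to0$.

**Theorem 4.4.** Fix $t\ge1$, $\alpha\in(0,1)$ and $r>0$, and let $P=N(\mu,I)$. The constants below depend on $t,\alpha,r$.

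(i) If $r>r_t(\alpha)$, then $n\ge C'd^t\log^{2t+1}d$ samples and time $C'n^{O(1)}$ suffice to list $C'$ vectors, one of which is within $r$ of $\mu$ with probability $0.99$.

(ii) If $r<r_t(\alpha)$, let $d$ be large, $2\le Q\le e^{cd}$ and $n\le c(d/\log Q)^{t+1}$. Any algorithm with at most $Q$ queries to $\mathrm{VSTAT}(n)$ and at most $Q$ outputs achieves error $r$ with probability at most $1/4$ on some instance.

The proof is in Appendix A.9.

### 4.4 Supporting lemmas

**Lemma 4.5 (Good samples).** If $m\ge C_{t,\beta,\zeta}\,d^t\log^{2t+1}d$, the inliers are $\beta$-good with probability at least $1-\zeta$. In that case, if $\mathbb E_Gw\ge\rho\ge4\beta$, every affine $p$ satisfies
$$\mathbb E_Pp^2\le\frac{C}{\alpha\rho^3}\,\mathbb E_wp^2.\tag{4.1}$$

**Lemma 4.6 (Cumulants).** Suppose $\mathrm{Var}_Pf\le\psi\,\mathbb E_P\|\nabla f\|^2$ for all polynomials $f$. For $a,b\ge1$, the cumulant tensor $\kappa_{a+b}$ of $P$, viewed as a $d^a\times d^b$ matrix, has norm at most $a!\,b!\,(4\psi)^{(a+b)/2}$.

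**Lemma 4.7 (Rounding).** Given $X\in\mathcal X$ and $\nu\in(0,1)$, a randomized algorithm lists unit vectors in time $nd^{O(1/\nu)}$. For each unit $u$ with $\langle u^{\otimes2},Xu^{\otimes2}\rangle\ge\nu$, with probability at least $1-e^{-n}$, some listed $a$ has $a\cdot u\ge\nu/16$. For $X\in\mathcal X_0$, a list of size at most $4/\nu$ with this property can be computed deterministically in time $d^{O(1)}$.

**Lemma 4.8 (Filter or split).** Let $\varepsilon\le1/4$ and $V=64\sigma^2/(\varepsilon\alpha)$. Suppose $\mathrm{mass}(w)\ge3\alpha/4$ and $\mathrm{Var}_wf>V$. One can compute either one child $w'\le w$ with smaller support, or two children that each lose mass at least $\alpha/4$. If $w$ is $\varepsilon$-faithful and $\mathbb E_G(f-\mathbb E_Pf)^2\le\sigma^2$, some child is $\varepsilon$-faithful.

For a law $A$ on $\mathbb R$, let $D_v$ have law $A$ along $v$ and be an independent standard Gaussian on $v^\perp$.

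**Lemma 4.9 (Hidden directions).** Let $A$ be a finite mixture of Gaussians with variances in $[0,1]$. Suppose $\mathbb E_Ah_j=0$ for $1\le j<2t$, and $|\mathbb E_Ah_j|\le B$ for all $j$. For each $\rho>0$ there is $c=c(t,B,\rho)>0$ with the following property. Let $d$ be large, $2\le Q\le e^{cd}$, $n\le c(d/\log Q)^t$, and let $v$ be uniform on the sphere. There is a $\mathrm{VSTAT}(n)$ oracle for $D_v$ against which any algorithm with at most $Q$ queries and $Q$ outputs finds a unit $a$ with $(a\cdot v)^2\ge\rho$ with probability at most $1/4$.

## 5 Discussion

### 5.1 Context and comparisons

Theorem 4.1 is consistent with the one-dimensional principle of Li (2026). Along an axis of a Laplace product measure, low moments can conceal a large atom. Such directions are coherent, however, so an algorithm can find them and then inspect slabs directly. Only incoherent directions escape this search, and their moments are Gaussian.

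Diakonikolas et al. (2021) prove an SQ bound of $d^{\Omega(1/\sqrt\alpha)}$ for list-decodable regression, which reduces to covariance estimation. Theorem 4.2 gets a larger exponent for covariance estimation by placing all inliers at the maximum of the Christoffel function.

### 5.2 Open problems

- **Running time.** Is time $C_\alpha n^{O(1)}$ possible for all log-concave laws at the same sample exponent?
- **Boundary values.** What is the exponent when $\alpha=\alpha_t$?
- **Accuracy.** What is the best $\Gamma$ at each exponent $t\ge t^\star$?

### 5.3 Conclusion

With $\tilde O(d^t)$ samples, a thin log-concave component can be found efficiently if its mass exceeds the maximum of the Gaussian Christoffel function $\lambda_{t+1}$. If its mass is smaller, it can be hidden from SQ algorithms.

## A Deferred proofs

### A.1 Good samples (Lemma 4.5)

The vector $\phi$ has $D\le(d+1)^t$ entries. By Fact 2.4, the $L^r$ norm of $\|\phi\|^2$ is at most $(Cr)^{2t}D$. Cauchy–Schwarz and Fact 2.4 give $\mathbb E[\|\phi\|^2(a\cdot\phi)^2]\le C_tD$ for unit $a$. Taking $r=\log m$ gives
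$$\big(\mathbb E\max_{i\in G}\|\phi(x_i)\|^4\big)^{1/2}\le C_tD\log^{2t}m.$$

Apply symmetrization, the contraction principle, and the duality of the nuclear and operator norms. Both suprema in Definition 2.2(1) then have expectation at most
$$4\,\mathbb E\Big\|\frac1m\sum_{i\in G}\pm\,\phi(x_i)\phi(x_i)^\top\Big\|\le C_t\left(\sqrt{\frac{D\log2D}m}+\frac{D\log(2D)\log^{2t}m}m\right).$$
Here the signs are independent and uniform, and the inequality is Fact 2.5(i). Slabs have VC dimension $O(d)$, so their expected maximal deviation is $O(\sqrt{d/m})$. Markov's inequality proves the first claim.

For (4.1), Fact 2.4 gives an absolute $c>0$ such that the slab $|p|<c\rho\|p\|_{L^2(P)}$ has probability at most $\rho/4$. It contains at most a $\rho/2$ fraction of the inliers. Therefore
$$\tfrac12c^2\rho^3\,\mathbb E_Pp^2\le\mathbb E_G[wp^2]\le\alpha^{-1}\mathbb E_wp^2.\qquad∎$$

### A.2 Cumulants (Lemma 4.6)

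Let $F(y)=\log\mathbb E_Pe^{y\cdot x}$. Define the symmetric Appell tensors $T_j(x)$ by the formal series
$$e^{y\cdot x-F(y)}=\sum_{j\ge0}\langle T_j(x),y^{\otimes j}\rangle .$$
Then $T_0=1$ and $\mathbb E_PT_j=0$ for $j\ge1$. For a symmetric tensor $M$ with slices $M_i$, differentiation gives $\partial_i\langle T_j,M\rangle=\langle T_{j-1},M_i\rangle$. The Poincaré inequality and induction yield
$$\mathbb E_P\langle T_j,M\rangle^2\le\psi^j\|M\|_F^2.$$
So the $d^a\times d^b$ matrix $N_{ab}=\mathbb E_P[T_aT_b^\top]$ has norm at most $\psi^{(a+b)/2}$.

Multiplying two generating series and taking expectations gives
$$F(y+y')-F(y)-F(y')=\log\Big(1+\sum_{a,b\ge1}\langle y^{\otimes a},N_{ab}\,y'^{\otimes b}\rangle\Big).$$
Compare terms of bidegree $(a,b)$. The left side contributes $\kappa_{a+b}/(a!\,b!)$. The right side contributes at most $2^{a+b}$ Kronecker products $N_{a_1b_1}\otimes\cdots\otimes N_{a_rb_r}$, with $\sum a_i=a$, $\sum b_i=b$, and coefficients of modulus at most $1$.

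These two matrices agree after projection onto symmetric tensors on each side. Each Kronecker product has norm at most $\psi^{(a+b)/2}$, and the projections do not increase norms. ∎

### A.3 The central limit theorem (Lemma 3.3)

In this proof $C$ may depend on $t$ and $L$. Write $\nu=\mathrm{coh}(\tilde{\mathbb E})$ and $f_j(x)=\tilde{\mathbb E}(u\cdot x)^j$. For a unit vector $a$, the matrix $(aa^\top)^{\otimes2}$ lies in $\mathcal X$. Hence
$$\tilde{\mathbb E}(a\cdot u)^2\le\big(\tilde{\mathbb E}(a\cdot u)^4\big)^{1/2}\le\sqrt\nu.\tag{A.1}$$

*Step 1 (the mean).* Put
$$c_1=\mu\cdot u,\qquad c_2=u^\top(\Sigma-I)u,\qquad c_j=\langle\kappa_j,u^{\otimes j}\rangle\quad(3\le j\le4t).$$
For $j\ge2$, write $c_j=\langle u^{\otimes2},B_ju^{\otimes(j-2)}\rangle$, where $B_j$ is the $d^2\times d^{j-2}$ flattening of the coefficient tensor.

We claim $B_jB_j^\top\in C\mathcal X$. Both partial traces equal $B_j'B_j'^\top$, where $B_j'$ is the $d\times d^{j-1}$ flattening. For $j\ge3$, both $\|B_j\|$ and $\|B_j'\|$ are bounded by Fact 2.3 and Lemma 4.6. For $j=2$, both are at most $\|\Sigma-I\|_F\le L$. This proves the claim.

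By Lagrange's identity, $\|B_j^\top u^{\otimes2}\|^2\|u\|^{2j-4}-c_j^2$ is a sum of squares. So is $\|B_j\|^2\|u\|^4-\|B_j^\top u^{\otimes2}\|^2$. Thus, for every polynomial $q$ of degree at most $4t-j$,
$$\tilde{\mathbb E}[c_j^2q^2]\le\tilde{\mathbb E}\big[\|B_j^\top u^{\otimes2}\|^2q^2\big]\le C\,\tilde{\mathbb E}q^2 .$$
With $q=1$, the middle term is at most $C\nu$. Likewise $\tilde{\mathbb E}[c_1^2q^2]\le L\,\tilde{\mathbb E}q^2$, and $\tilde{\mathbb E}c_1^2\le L\sqrt\nu$ by (A.1).

Removing factors one at a time shows that every nonempty product $\Pi$ of the $c_j$, of total degree at most $4t$, satisfies $(\tilde{\mathbb E}\Pi)^2\le\tilde{\mathbb E}\Pi^2\le C\sqrt\nu$. Modulo $\|u\|^2=1$, the moment–cumulant formula writes $\mathbb E_P(u\cdot x)^j-\mathbb Eg^j$ as a sum of at most $C$ such products. Therefore
$$|\mathbb E_Pf_j-\mathbb Eg^j|\le C\nu^{1/4}\qquad(j\le4t).\tag{A.2}$$

*Step 2 (the variance).* For $1\le j\le2t$ and unit $a$, Cauchy–Schwarz and (A.1) give
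$$(a\cdot\nabla f_j(x))^2=j^2\big(\tilde{\mathbb E}[(a\cdot u)(u\cdot x)^{j-1}]\big)^2\le j^2\sqrt\nu\,f_{2j-2}(x).$$
Maximizing over $a$ bounds $\|\nabla f_j(x)\|^2$. Fact 2.3 and (A.2) then give $\mathrm{Var}_Pf_j\le C\sqrt\nu$. So $\mathbb E_P|f_j-\mathbb Eg^j|\le C\nu^{1/4}$.

*Step 3 (the sample).* Write $j=a+b$ with $a,b\le t$. Expand
$$(u\cdot x)^a=\sum_rq_r(u)\phi_r(x),\qquad(u\cdot x)^b=\sum_rq'_r(u)\phi_r(x).$$
Then $f_j=\phi^\top Q\phi$ with $Q_{rr'}=\tilde{\mathbb E}[q_rq'_{r'}]$. This is a cross-Gram matrix for a positive semidefinite form. By Parseval and (A.2),
$$\|Q\|_*^2\le\Big(\sum_r\tilde{\mathbb E}q_r^2\Big)\Big(\sum_r\tilde{\mathbb E}q_r'^2\Big)=\mathbb E_Pf_{2a}\cdot\mathbb E_Pf_{2b}\le C.$$
So $f_j-\mathbb Eg^j\in C\mathcal B$, and goodness finishes the proof.

For Gaussian $P$, we have $c_j=0$ for $j\ge3$. The only matrices used are then $(aa^\top)^{\otimes2}$ and $B_2B_2^\top$, and both lie in $C\mathcal X_0$. ∎

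### A.4 Rounding (Lemma 4.7)

For $z\in\mathbb R^d$, let $A(z)$ be the $d^2\times d$ matrix $y\mapsto X^{1/2}(z\otimes y)$. For any orthonormal basis $(e_j)$,
$$\sum_jA(e_j)A(e_j)^\top=X\preceq I,\qquad\sum_jA(e_j)^\top A(e_j)=\mathrm{tr}_1X\preceq I .$$
Also $\|A(u)\|_F^2=u^\top(\mathrm{tr}_2X)u\le1$ and $\|A(u)u\|\ge\sqrt\nu$.

Draw $z\sim N(0,I)$, and list the right singular vectors of $A(z)$ with both signs. Write $z=\xi u+z'$ with $z'\perp u$, and put $R=\sqrt{2\log(4d^2)}$. By Fact 2.5(ii), $\|A(z')\|\le R$ with probability at least $1/2$. Independently, $\xi\ge8R/\sqrt\nu$ with probability at least $d^{-O(1/\nu)}$.

On both events, $M=A(z)/\xi$ satisfies $\|M-A(u)\|\le\sqrt\nu/8$. Hence $\|M\|\le2$ and $\|Mu\|\ge\frac78\sqrt\nu$. By Weyl's inequality, at most $16/\nu$ singular values of $M$ exceed $\frac38\sqrt\nu$. Let $\Pi$ project onto their right singular vectors. Then
$$\tfrac78\sqrt\nu\le2\|\Pi u\|+\tfrac38\sqrt\nu,$$
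so $\|\Pi u\|\ge\sqrt\nu/4$. One of these vectors therefore has $|a\cdot u|\ge\nu/16$. Repeat $nd^{O(1/\nu)}$ times.

If $X\in\mathcal X_0$, then $Y=\mathrm{tr}_2X$ has trace at most $1$ and $u^\top Yu\ge\nu$. At most $2/\nu$ of its eigenvalues are at least $\nu/2$, and they contribute at least $\nu/2$ to $u^\top Yu$. So one of their eigenvectors has $(a\cdot u)^2\ge\nu/2$. List these eigenvectors with both signs. ∎

### A.5 The resolution theorem (Theorem 3.5)

Start with $\omega_i=1$, except that discarded outliers get weight $0$. Let $\mathcal C$ be the compact convex set of pseudo-directions satisfying
$$\frac1n\sum_i\omega_i\,\tilde{\mathbb E}p_i(u\cdot x_i)^2\ge1+\varepsilon .$$
If $\mathcal C$ is empty, return the empty list. Otherwise solve the bilinear game
$$\min_{\tilde{\mathbb E}\in\mathcal C}\ \max_{X\in\mathcal X}\ \tilde{\mathbb E}\langle u^{\otimes2},Xu^{\otimes2}\rangle,$$
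which is a semidefinite program of size $d^{O(t)}$. Let $\nu$ be a constant chosen below.

- If the value is at least $\nu$, apply Lemma 4.7 to an optimal $X$ and stop.
- Otherwise take an optimal $\tilde{\mathbb E}$, filter $\omega$ with $\tau_i=(\tilde{\mathbb E}p_i(u\cdot x_i)^2-1)_+$, and repeat.

There are at most $n$ filtering rounds. In each, $\frac1n\sum\omega_i\tau_i\ge1+\varepsilon-\mathrm{mass}(\omega)\ge\varepsilon$. The coefficients of $p_i^2$ are bounded by a constant $C_t$, and $\mathbb Ep_i(g)^2=1$. Hence
$$\tau_i\le C_t\sum_{j\le2t}\big|\tilde{\mathbb E}(u\cdot x_i)^j-\mathbb Eg^j\big|.$$
By Lemma 3.3, $\mathbb E_G\tau\le C_{t,L}(\nu^{1/4}+\beta)$. Choose $\nu$ and $\beta$ to make this at most $\varepsilon^2$. Then (2.2) holds, so $\mathrm{loss}(\omega)\le\varepsilon$ throughout.

Evaluation at an exposed $u$ therefore always belongs to $\mathcal C$, and the procedure stops in the first case. By the minimax theorem, the final $X$ satisfies $\langle u^{\otimes2},Xu^{\otimes2}\rangle\ge\nu$. Lemma 4.7 gives the result with $\theta=\nu/16$. For Gaussians, use $\mathcal X_0$ throughout. ∎

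### A.6 Filter or split (Lemma 4.8)

Let $a$ be the least value with $\mathrm{mass}(w\mathbf 1[f\le a])\ge\alpha/4$. Let $b$ be the greatest value with $\mathrm{mass}(w\mathbf 1[f\ge b])\ge\alpha/4$. Less than $\alpha/2$ of the mass lies below $a$ or above $b$, so $a\le b$. Put $R=\sqrt V/2$.

Suppose $b-a>R$. The children are $w\mathbf 1[f<b]$ and $w\mathbf 1[f>a]$. One of them deletes only points with $|f-\mathbb E_Pf|>R/2$. Its loss grows by at most $4\sigma^2/R^2=\varepsilon\alpha/4$, while its mass drops by at least $\alpha/4$. So it is faithful if $w$ is.

Suppose $b-a\le R$. Filter with $\tau=\mathrm{dist}(f,[a,b])^2$. From
$$4R^2<\mathbb E_w(f-a)^2\le2\mathbb E_w\tau+2R^2$$
we get $\frac1n\sum w_i\tau_i\ge\frac34\alpha R^2=12\sigma^2/\varepsilon$.

If $w$ is faithful, the inliers have total weight at least $3m/4$, so at least $m/4$ of them have $f\in[a,b]$. This forces $\mathrm{dist}(\mathbb E_Pf,[a,b])\le2\sigma$. Hence $\mathbb E_G\tau\le9\sigma^2$, and (2.2) holds. ∎

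### A.7 The algorithm (Theorem 4.1)

With sufficiently large absolute constants $C$, set
$$\varepsilon=\frac\delta8,\qquad\sigma^2=\frac C{\alpha^2},\qquad V=\frac{64\sigma^2}{\varepsilon\alpha},\qquad L=\frac{CV}\alpha,\qquad r_0^2=\frac{\varepsilon\alpha}{2^{15}LV},$$
$$\xi=\frac\delta{20\sqrt t},\qquad s=\frac{\xi r_0}{12}\sqrt{\frac\delta L},\qquad\rho=\frac\delta{(k+1)^2}.$$
These numbers and their inverses are $(tk/\delta)^{O(1)}$. Take $\theta$ and $\beta$ from Theorem 3.5, and decrease $\beta$ so that $\beta\le\varepsilon\rho/4$. By Lemma 4.5, the inliers are $\beta$-good with probability at least $1-\zeta/2$. Assume they are. Below, faithful means $\varepsilon$-faithful.

Any path in the tree has at most $n$ filters, $4/\alpha$ splits and $64V/\alpha$ cuts. Each search has constant depth and polynomial branching, or constant branching in the Gaussian version. This gives the running times.

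*Step 1 (stable faithful nodes normalize $P$).* Let $w$ be faithful, so $\mathbb E_Gw\ge3/4$. By (4.1), $P$ is supported in the affine hull of $w$, and $\mathbb E_Pxx^\top\preceq O(1/\alpha)I$ in $w$-coordinates. Let $f=x^\top Ax$ with $\|A\|_F=1$. Goodness, $t\ge2$ and Fact 2.3 give
$$\mathbb E_G(f-\mathbb E_Pf)^2\le2\mathrm{Var}_Pf\le O(1/\alpha)\,\mathbb E_P\|Ax\|^2\le\sigma^2.$$
By Lemma 4.8, an unstable faithful node therefore has a faithful child.

If $w$ is stable, let $w'=w\mathbf 1_G$. Then $(\mathbb E_{w'}f-\mathbb E_Pf)^2\le\frac43\sigma^2$, and (2.1) gives $(\mathbb E_{w'}f-\mathbb E_wf)^2\le4V/(3\alpha)$. Maximizing over $A$ bounds $\|\Sigma+\mu\mu^\top-I\|_F$ by $O(\sqrt{V/\alpha})$. Since $\|\mu\|^2=O(1/\alpha)$, the law $P$ is $L$-normalized.

*Step 2 (the search finds a thin direction).* Let $w$ be stable and faithful. Suppose $v^\top\Sigma v\le s^2$ for a unit $v$ in $w$-coordinates. Follow a branch with $|\hat b-v\cdot\mu|\le s$.

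Suppose the current $z$ has $r=\|v-z\|\in[r_0,1]$. Put $u=(v-z)/r$, and follow a branch with $|\hat r-r|\le s$. Then
$$\hat r\,(u\cdot x_i-c_i)=(\hat r-r)\,u\cdot x_i+(v\cdot x_i-\hat b).$$
The right side is an affine function with $L^2(P)$ norm at most $s\sqrt L+2s\le3s\sqrt L$. Hence
$$\mathbb E_G(u\cdot x_i-c_i)^2\le18Ls^2/r_0^2=\varepsilon\xi^2.$$
So all but an $\varepsilon$-fraction of the inliers have $|u\cdot x_i-c_i|\le\xi$. For these, Lemma 3.1 gives
$$p_i(u\cdot x_i)^2\ge(1-\delta/10)^2/\alpha_t\ge(1+\delta/2)/\alpha.$$
Since $(1-2\varepsilon)(1+\delta/2)\ge1+\varepsilon$, the vector $u$ is $\varepsilon$-exposed.

Theorem 3.5, run with fresh randomness, supplies $a$ with $a\cdot u\ge\theta$. The update then satisfies
$$\|v-z-\theta r_0a\|^2\le r^2-\theta^2r_0^2.$$
Since $r=1$ initially, some visited $z$ has $\|v-z\|\le r_0$.

*Step 3 (the cut is faithful).* For this $z$, let $Y=z\cdot x-\hat b$. Its $L^2(P)$ norm is at most $r_0\sqrt L+2s\le3r_0\sqrt L$. Deleting the points with $|Y|>1/4$ therefore increases the loss by at most $288Lr_0^2\le\varepsilon\alpha/(64V)$.

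On the other hand, $\mathbb E_wY^2=\|z\|^2+\hat b^2\ge1/4$. Stability gives
$$\mathbb E_wY^4\le8\big((V+1)\|z\|^4+\hat b^4\big)\le16V(\mathbb E_wY^2)^2.$$
By Paley–Zygmund, the event $|Y|>1/4$ has $w$-probability at least $1/(32V)$. So the cut removes mass at least $\alpha/(64V)$, and it produces a faithful child.

*Step 4 (an accurate node).* The root is faithful, and faithful nodes are never dropped. Follow faithful children. This path uses a constant number of calls to Theorem 3.5, so all succeed with probability at least $1-\zeta/2$. The path is finite, so it reaches a stable faithful node $w^\star$ with no thin direction. In $w^\star$-coordinates,
$$s^2I\preceq\Sigma\preceq LI,\qquad\|\mu\|^2\le L,\qquad\|\Sigma-I\|_F\le L.\tag{A.3}$$
For $p=a\cdot x+b$, we have $\|a\|^2\le\mathbb E_Pp^2/s^2$ and $b^2\le2\mathbb E_Pp^2+2L\|a\|^2$. Thus
$$\mathbb E_{w^\star}p^2\le(5L/s^2)\,\mathbb E_Pp^2.\tag{A.4}$$

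*Step 5 (pruning).* Let $K=(5L/s^2)\cdot C/(\alpha\varepsilon^3\rho^3)$, with $C$ from (4.1). Write $w\lesssim w'$ if $\mathbb E_wp^2\le K\,\mathbb E_{w'}p^2$ for all affine $p$. This is a matrix inequality, so it can be checked. By (4.1) and (A.4),
$$\mathbb E_Gw'\ge\varepsilon\rho\quad\Longrightarrow\quad w^\star\lesssim w'.\tag{A.5}$$

Say that two weight vectors *meet* if their pointwise minimum has mass at least $\rho$. Compute a *core* $\bar w$ of each stable node $w$ as follows. Start with $\bar w=w$. While some stable node $w'$ meets $\bar w$ and $w\not\lesssim w'$, replace $\bar w$ by $(\bar w-w')_+$.

Each replacement removes mass at least $\rho$, so there are at most $1/\rho$ of them. At the end, every stable $w'$ that meets $\bar w$ satisfies $w\lesssim w'$. By (A.5), each replacement for $w^\star$ adds less than $\varepsilon\rho$ to the loss. So the core of $w^\star$ has loss at most $2\varepsilon$ and mass at least $(1-2\varepsilon)\alpha$.

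Among the nodes whose cores have at least this mass, select a maximal family in which no two cores meet. If it had $k+1$ members, the pointwise inequality $\max_ja_j\ge\sum_ja_j-\sum_{i<j}\min(a_i,a_j)$ would give
$$1\ge(k+1)(1-2\varepsilon)\alpha-\binom{k+1}2\rho>(1+\delta)(1-\delta/4)-\delta/2\ge1.$$
So at most $k$ nodes are selected.

*Step 6 (a selected node is accurate).* If $w^\star$ is selected, (A.3) finishes the proof. Otherwise, by maximality, its core meets the core of a selected node $w$. Then $w\lesssim w^\star$ and $w^\star\lesssim w$. So the two nodes have the same affine hull, and in $w^\star$-coordinates
$$K^{-1}I\preceq\Sigma_w\preceq KI,\qquad\|\mu_w\|^2\le K.$$

Let $f=x^\top Ax$ with $\|A\|_F=1$. Substituting $x=\Sigma_w^{1/2}x'+\mu_w$ and using stability of $w$ gives $\sqrt{\mathrm{Var}_wf}\le K\sqrt V+2K$. Apply (2.1) to both $w$ and $w^\star$, with $w'=\min(w,w^\star)$. Maximizing over $A$ gives
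$$\|\Sigma_w+\mu_w\mu_w^\top-I\|_F\le4K\sqrt{V/\rho}.$$
Together with (A.3), these bounds show that $(\mu_w,\Sigma_w)$ is $(tk/\delta)^{O(1)}$-accurate. ∎

### A.8 The barrier (Lemma 4.9 and Theorem 4.2)

*Proof of Lemma 4.9.* Let $\gamma=N(0,I)$ and $r=\lceil\log(16Q)\rceil$. For small $c$ and large $d$, we have $r\le d/8$. Let $S$ be a set of directions of measure at least $e^{-r}$, and let $D_S$ be the average of $D_v$ over $S$. We claim
$$\chi^2(D_S\,\|\,\gamma)\le C_tB^2(r/d)^t.\tag{A.6}$$

First suppose that all variances in $A$ are positive. Then $A$ has a square-integrable Gaussian density ratio. With $y=v\cdot v'$, the Hermite expansion gives
$$\chi^2(D_S\,\|\,\gamma)=\mathbb E_{v,v'\in S}\sum_{j\ge2t}(\mathbb E_Ah_j)^2y^j\le2B^2\,\mathbb E_{v,v'\in S}\frac{y^{2t}}{1-y^2}.$$
Fix $v$. By Hölder's inequality, the average over $v'\in S$ is at most $e$ times the $L^r$ norm over the whole sphere. On the sphere, $\mathbb Ey^{2j}\le(2j/d)^j$ and
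$$\mathbb E(1-y^2)^{-2r}=\prod_{i=1}^{2r}\frac{d-2i}{d-1-2i}\le2^{2r}.$$
Cauchy–Schwarz now gives (A.6).

For general $A$, apply Ornstein–Uhlenbeck smoothing, which only shrinks the Hermite coefficients. Let the smoothing tend to zero, and use weak lower semicontinuity of $\chi^2$.

Now fix a query $q$, with means $p_0$ under $\gamma$ and $p_v$ under $D_v$. If $p_0$ is not a valid answer for $D_v$, then
$$\mathrm{Var}_\gamma q\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|<2n(p_v-p_0)^2.$$
Let $S$ be the set of such $v$ for which $p_v-p_0$ has a given sign. If $S$ has measure at least $e^{-r}$, then
$$\sqrt{\mathrm{Var}_\gamma q/(2n)}<|\mathbb E_{D_S}q-p_0|\le\sqrt{\mathrm{Var}_\gamma q\cdot\chi^2(D_S\,\|\,\gamma)}.$$
For small $c$ this contradicts (A.6). So $p_0$ is valid for all but a $2e^{-r}$ fraction of directions.

Let the oracle answer $p_0$ whenever that is valid, and fix the algorithm's randomness. Except with probability $2Qe^{-r}\le1/8$ over $v$, the run coincides with the run on answers from $\gamma$. That run outputs a list independent of $v$. Such a list succeeds with probability at most $2Qe^{-\rho d/2}\le1/8$. ∎

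*Proof of Theorem 4.2.* If $\deg p\le t-1$, Cauchy–Schwarz gives $p(0)^2\le\mathbb Ep(g)^2/\alpha_{t-1}$. So the functional $q\mapsto\mathbb Eq(g)-\alpha q(0)$ is positive on the squares of such nonzero $p$. By Fact 2.6(i), there is a finitely supported law $A_0\ge\alpha\delta_0$ that matches the Gaussian moments through degree $2t-1$. Its Hermite coefficients are bounded by Fact 2.6(ii).

Let $A$ be the law of $\sqrt{1-s^2}\,Z+sg$, with $Z\sim A_0$ independent of $g$. This multiplies the $j$-th Hermite coefficient by $(1-s^2)^{j/2}$, so Lemma 4.9 applies uniformly in $s$. The law $D_v$ contains $N(0,\Sigma)$ with weight $\alpha$, where $\Sigma=I-(1-s^2)vv^\top$.

Let $a$ be a bottom unit eigenvector of a $\Gamma$-accurate $\hat\Sigma$. Then
$$1-(a\cdot v)^2\le a^\top\Sigma a\le\Gamma\,v^\top\hat\Sigma v\le\Gamma^2s^2\le1/4.$$
When $s=0$, the supporting hyperplane also determines $\pm v$. Apply Lemma 4.9 with $\rho=3/4$. ∎

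### A.9 The hiding radius (Theorem 4.4)

*(i)* Assume the inliers are $\beta$-good, with $\beta$ chosen below. Apply Lemma 4.8 repeatedly to the functions $a\cdot x$ with $\|a\|=1$, in the original coordinates, taking $\sigma^2=2$ and $\varepsilon=1/4$. This yields at most $2^{4/\alpha}$ nodes with covariance at most $VI$, one of which is faithful. The comparison in Step 1 of A.7 shows that its mean is within some $R_0=R_0(\alpha)$ of $\mu$.

Let $p$ attain $\Lambda_t(r)$, and write $\alpha\Lambda_t(r)=1+4\delta$ with $\delta>0$. By Perron–Frobenius, $p$ can be chosen with nonnegative Hermite coefficients. Since $J$ has nonnegative entries, $\mathbb Ep(g+r')^2$ is then nondecreasing in $r'\ge0$.

Suppose $r\le\|\mu-z\|\le R_0$. Center the data at $z$, so that $P$ is $(1+R_0^2)$-normalized. Put $u=(\mu-z)/\|\mu-z\|$ and $q(x)=p(u\cdot(x-z))^2$. Then $\alpha\mathbb E_Pq\ge1+4\delta$, and $\mathbb E_Pq^2\le C_1$ for a constant $C_1=C_1(t,R_0)$.

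For $M>0$ we have $\min(q,M)=\frac12(q+M-|q-M|)$ and $q\pm M\in(\sqrt{C_1}+M)\mathcal B$. So, whenever $\mathrm{loss}(\omega)\le\varepsilon'$, goodness gives
$$\mathbb E_G[\omega q]\ge\mathbb E_G\min(q,M)-M\varepsilon'\ge\mathbb E_Pq-\frac{C_1}M-(\sqrt{C_1}+M)\beta-M\varepsilon'.$$
Choose $M$, then $\varepsilon'\le\delta$, then $\beta$, so that each subtracted term is at most $\delta$ and Theorem 3.5 applies. Then $u$ is $\varepsilon'$-exposed for the tests $p_i=p$.

The Gaussian version of Theorem 3.5 returns a constant number of vectors $a$. For one of them, replacing $z$ by $z+\theta ra$ decreases $\|\mu-z\|^2$ by at least $\theta^2r^2$. Branch for $\lceil R_0^2/(\theta r)^2\rceil$ rounds from each initial mean, and return all visited points.

*(ii)* Choose $r'$ with $r<r'<r_t(\alpha)$. The functional $q\mapsto\mathbb Eq(g)-\alpha\mathbb Eq(g+r')$ is positive on squares of nonzero polynomials of degree at most $t$. By Fact 2.6(i), adding $t+1$ atoms to $\alpha N(r',1)$ gives a law $A$ that matches the Gaussian moments through degree $2t+1$. Its Hermite coefficients are bounded, by Fact 2.6(ii) and the identity $\mathbb Eh_j(g+r')=r'^j/\sqrt{j!}$.

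The inliers of $D_v$ are $N(r'v,I)$. If $\|\hat\mu-r'v\|\le r$, then $a=\hat\mu/\|\hat\mu\|$ satisfies $(a\cdot v)^2\ge1-(r/r')^2$. Apply Lemma 4.9 with $t+1$ in place of $t$. ∎
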